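# A SHORT CONVERGENCE PROOF FOR DIFFUSION LEARNING WITH A CONVEX SUM OF NON-CONVEX COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Zhang, Chen and Richard states that diffusion adaptation with a fixed step-size approaches the minimum of a strongly convex sum of non-convex costs at a geometric rate, up to an explicit residual error. We give a short, self-contained proof, with the same assumptions, constants and range of step-sizes. It rests on one elementary inequality for averages of gradient steps. Applied to the global cost, the inequality controls the disagreement between the nodes. Applied to the local costs, it controls the effect of this disagreement on the network average. The argument also gives a better rate and a smaller residual error, for step-sizes up to four times larger.

***Index Terms*—** Diffusion adaptation, sum-of-non-convex objective, stochastic gradient, non-expansive map.

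## 1. INTRODUCTION

In diffusion adaptation, the nodes of a network minimize an aggregate cost by alternating local stochastic gradient steps with neighborhood averaging [1]. When every local cost is strongly convex, the local steps are contractions, and this leads to transparent analyses [2, 3].

With non-convex local costs, the local steps may be expansive. The usual approach bounds the disagreement between the nodes and treats their average as a perturbed stochastic gradient iterate [4–6]. In [5, 6], the expansion is absorbed by the combination step. This requires a step-size that is at most of the order of the spectral gap divided by the Lipschitz constant of the local gradients.

Zhang, Chen and Richard [7] studied the intermediate case in which only the sum of the costs is strongly convex. Their main result [7, Theorem 1] bounds the optimality gap of the network average, under a step-size condition that involves neither the spectral gap nor the degree of non-convexity. It is therefore not covered by the results of [2, 3, 5, 6]. The argument is outlined in [7], with the proofs deferred to supplementary material that we have not seen.

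The shortest complete proof that we can assemble from earlier work needs two auxiliary results before the algorithm is analyzed. The first bounds the gradient differences of each local cost. It is obtained by convexifying that cost and applying the co-coercivity theorem [8, Theorem 2.1.5], as in [9, 10]. The second says that a gradient step on the global cost is non-expansive. It follows from co-coercivity again, or from the mean Hessian theorem of [3].

In this paper, both are replaced by a single inequality, Lemma 1, which follows from the assumptions in two displayed lines. We need no Lipschitz bound on the local gradients, no convexified costs and no Young inequality with a parameter to tune. After Lemma 1, one triangle inequality and the standard descent step finish the proof. No result from the literature is invoked.

Several ideas are borrowed. Lemma 1 combines the test-point argument behind [8, Theorem 2.1.5] with the averaging of local quadratic models used in inexact-oracle analyses [11, 12]. Comparing local steps with a step on the global cost comes from the analysis of local SGD in [13], and root-mean-square estimates for diffusion appear in [3]. The perturbation terms are those of [4, 7], and the descent step is the usual one for biased stochastic gradients [14]. Bounds involving the product of the upper and lower smoothness constants appear in [9, 10] and, for decentralized variance-reduced methods, in [15]. Our contribution is Lemma 1 and its double use.

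**Notation.** We equip $\mathbb{C}^M$ with the real inner product $\langle\boldsymbol{x},\boldsymbol{y}\rangle=\mathfrak{Re}\{\boldsymbol{x}^{\mathrm H}\boldsymbol{y}\}$ and its norm $\|\cdot\|$. Gradients are taken with respect to this inner product, which is the convention of [7]. For a matrix, $\|\cdot\|$ is the spectral norm. We write $\mathbb{1}_N$ for the vector of $N$ ones.

## 2. DIFFUSION ADAPTATION WITH A CONVEX SUM OF NON-CONVEX COSTS

### 2.1. Model

Each of $N$ nodes holds a differentiable cost $J_k:\mathbb{C}^M\to\mathbb{R}$. The network seeks the minimizer $\boldsymbol{w}^o$ of

$$J(\boldsymbol{w})\triangleq\frac1N\sum_{k=1}^N J_k(\boldsymbol{w}).\tag{1}$$

This function is called $J^{\rm glob}$ in [7]. We put $J_o\triangleq J(\boldsymbol{w}^o)$.

### 2.2. Diffusion strategy and assumptions

Given a step-size $\mu$, a combination matrix $\boldsymbol{A}=[a_{\ell k}]$ and stochastic gradients $\hat\nabla J_k$, the adapt-then-combine strategy is

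$$\boldsymbol{\psi}_{k,i}=\boldsymbol{w}_{k,i-1}-\mu\hat\nabla J_k(\boldsymbol{w}_{k,i-1}),\tag{2}$$

$$\boldsymbol{w}_{k,i}=\sum_{\ell=1}^N a_{\ell k}\boldsymbol{\psi}_{\ell,i}.\tag{3}$$

Throughout, all nodes start from the same point, which is the *warm-up strategy* of [7]. The definitions and assumptions below are also those of [7].

**D.1.** *$\mathcal F_i$ is the $\sigma$-field generated by the iterates of all nodes up to time $i$.*

**D.2.** *The gradient noise is $\boldsymbol{s}_{k,i}\triangleq\hat\nabla J_k(\boldsymbol{w}_{k,i-1})-\nabla J_k(\boldsymbol{w}_{k,i-1})$.*

**A.1.** *There is $c>0$ such that, for all $\boldsymbol{x},\boldsymbol{y}$,*

$$J(\boldsymbol{x})\ge J(\boldsymbol{y})+\langle\nabla J(\boldsymbol{y}),\boldsymbol{x}-\boldsymbol{y}\rangle+\frac c2\|\boldsymbol{x}-\boldsymbol{y}\|^2.$$

**A.2.** *For some $\delta\ge c$ and $\Delta\ge0$, every $J_k$ is $\delta$-upper smooth and $\Delta$-lower smooth. This means that, for all $\boldsymbol{x},\boldsymbol{y}$,*

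$$-\frac\Delta2\|\boldsymbol{x}-\boldsymbol{y}\|^2\le J_k(\boldsymbol{x})-J_k(\boldsymbol{y})-\langle\nabla J_k(\boldsymbol{y}),\boldsymbol{x}-\boldsymbol{y}\rangle\le\frac\delta2\|\boldsymbol{x}-\boldsymbol{y}\|^2.$$

**A.3.** *$\|\nabla J_k(\boldsymbol{x})-\nabla J_\ell(\boldsymbol{x})\|\le\zeta$ for all $k,\ell$ and $\boldsymbol{x}$.*

**A.4.** *$\boldsymbol{A}$ is doubly stochastic and $\lambda\triangleq\|\boldsymbol{A}-\frac1N\mathbb{1}_N\mathbb{1}_N^\top\|<1$.*

**A.5.** *$\mathbb E\{\boldsymbol{s}_{k,i}\,|\,\mathcal F_{i-1}\}=\boldsymbol{0}$ and $\mathbb E\{\|\boldsymbol{s}_{k,i}\|^2\,|\,\mathcal F_{i-1}\}\le\sigma^2$.*

The matrix $\boldsymbol{A}$ need not be symmetric, and the noise may be correlated across nodes.

## 3. CONVERGENCE ANALYSIS

We first prove the inequality for averaged gradient steps. We then bound the consensus distance and, finally, the optimality gap.

Let $\bar{\boldsymbol{w}}_i\triangleq\frac1N\sum_k\boldsymbol{w}_{k,i}$. By **A.4**, the combination step preserves the average, so

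$$\bar{\boldsymbol{w}}_i=\frac1N\sum_{k=1}^N\boldsymbol{\psi}_{k,i}=\bar{\boldsymbol{w}}_{i-1}-\mu\big(\nabla J(\bar{\boldsymbol{w}}_{i-1})+\boldsymbol{f}_{i-1}+\boldsymbol{s}_i\big),\tag{4}$$

where

$$\boldsymbol{f}_i\triangleq\frac1N\sum_{k=1}^N\nabla J_k(\boldsymbol{w}_{k,i})-\nabla J(\bar{\boldsymbol{w}}_i),\qquad\boldsymbol{s}_i\triangleq\frac1N\sum_{k=1}^N\boldsymbol{s}_{k,i}.$$

**Lemma 1 (Averaged Gradient Step).** *Let $F_1,\dots,F_n$ be $\delta$-upper smooth and $\gamma$-lower smooth, and suppose that $F=\frac1n\sum_kF_k$ is convex. For $0\le\eta\le1/\delta$ and any points $\boldsymbol{x},\boldsymbol{y}_1,\dots,\boldsymbol{y}_n$, the vector*

$$\boldsymbol{u}\triangleq\frac1n\sum_{k=1}^n\big(\boldsymbol{y}_k-\eta\nabla F_k(\boldsymbol{y}_k)\big)-\big(\boldsymbol{x}-\eta\nabla F(\boldsymbol{x})\big)$$

*satisfies*

$$\|\boldsymbol{u}\|^2\le\frac{1+\eta\gamma}{n}\sum_{k=1}^n\|\boldsymbol{y}_k-\boldsymbol{x}\|^2.\tag{5}$$

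*Proof.* Expand $F_k$ around $\boldsymbol{y}_k$, using upper smoothness at $\boldsymbol{x}+\boldsymbol{u}$ and lower smoothness at $\boldsymbol{x}$:

$$F_k(\boldsymbol{x}+\boldsymbol{u})-F_k(\boldsymbol{x})\le\langle\nabla F_k(\boldsymbol{y}_k),\boldsymbol{u}\rangle+\frac\delta2\|\boldsymbol{u}-(\boldsymbol{y}_k-\boldsymbol{x})\|^2+\frac\gamma2\|\boldsymbol{y}_k-\boldsymbol{x}\|^2.$$

Average over $k$. By convexity of $F$, the averaged left-hand side is at least $\langle\nabla F(\boldsymbol{x}),\boldsymbol{u}\rangle$. Multiplying by $\eta$, using $\eta\delta\le1$ and expanding the first square gives

$$\Big\langle\eta\nabla F(\boldsymbol{x})+\frac1n\sum_{k=1}^n\big(\boldsymbol{y}_k-\boldsymbol{x}-\eta\nabla F_k(\boldsymbol{y}_k)\big),\boldsymbol{u}\Big\rangle\le\frac12\|\boldsymbol{u}\|^2+\frac{1+\eta\gamma}{2n}\sum_{k=1}^n\|\boldsymbol{y}_k-\boldsymbol{x}\|^2.$$

The left-hand side equals $\|\boldsymbol{u}\|^2$. ∎

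We use two special cases. First, $J$ is convex, hence $0$-lower smooth, and it is $\delta$-upper smooth by averaging **A.2**. Take $n=1$, $F_1=J$, $\gamma=0$ and $\eta=\mu\le1/\delta$. Then the map $T(\boldsymbol{x})\triangleq\boldsymbol{x}-\mu\nabla J(\boldsymbol{x})$ satisfies

$$\|T(\boldsymbol{y})-T(\boldsymbol{x})\|\le\|\boldsymbol{y}-\boldsymbol{x}\|.\tag{6}$$

Second, take $n=N$, $F_k=J_k$, $\gamma=\Delta$, $\eta=1/\delta$, $\boldsymbol{y}_k=\boldsymbol{w}_{k,i}$ and $\boldsymbol{x}=\bar{\boldsymbol{w}}_i$. Then $\boldsymbol{u}=-\boldsymbol{f}_i/\delta$, so

$$\|\boldsymbol{f}_i\|^2\le\frac{\delta(\delta+\Delta)}N\sum_{k=1}^N\|\boldsymbol{w}_{k,i}-\bar{\boldsymbol{w}}_i\|^2.\tag{7}$$

**Lemma 2 (Consensus Distance).** *Suppose that **A.1** to **A.5** hold and $0\le\mu\le1/\delta$. Then, for all $i\ge0$,*

$$d_i\triangleq\Big(\frac1N\sum_{k=1}^N\mathbb E\|\boldsymbol{w}_{k,i}-\bar{\boldsymbol{w}}_i\|^2\Big)^{1/2}\le\frac{\lambda\sqrt{\zeta^2+\sigma^2}}{1-\lambda}\,\mu.\tag{8}$$

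*Proof.* Write (2) as $\boldsymbol{\psi}_{\ell,i}=T(\boldsymbol{w}_{\ell,i-1})-\mu\boldsymbol{r}_{\ell,i}$, where

$$\boldsymbol{r}_{\ell,i}\triangleq(\nabla J_\ell-\nabla J)(\boldsymbol{w}_{\ell,i-1})+\boldsymbol{s}_{\ell,i}.$$

The first term is $\mathcal F_{i-1}$-measurable and has norm at most $\zeta$ by **A.3**. Hence $\mathbb E\|\boldsymbol{r}_{\ell,i}\|^2\le\zeta^2+\sigma^2$ by **A.5**. Since $\sum_\ell(a_{\ell k}-\frac1N)=0$, relations (3) and (4) give

$$\boldsymbol{w}_{k,i}-\bar{\boldsymbol{w}}_i=\sum_{\ell=1}^N\Big(a_{\ell k}-\frac1N\Big)\Big(T(\boldsymbol{w}_{\ell,i-1})-T(\bar{\boldsymbol{w}}_{i-1})-\mu\boldsymbol{r}_{\ell,i}\Big).$$

Take the root-mean-square norm that defines $d_i$. By **A.4**, the triangle inequality and (6),

$$d_i\le\lambda\big(d_{i-1}+\mu\sqrt{\zeta^2+\sigma^2}\big).$$

As $d_0=0$, summing the geometric series gives (8). ∎

To state the theorem, let $e_i\triangleq\mathbb E\{J(\bar{\boldsymbol{w}}_i)-J_o\}\ge0$. We assume $e_0<\infty$, since otherwise the bound of [7] is vacuous. Define

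$$c_0\triangleq\frac{\delta(\delta+\Delta)\lambda^2(\zeta^2+\sigma^2)}{(1-\lambda)^2},\qquad c_1\triangleq\frac{8(\delta^2+3\delta\Delta+4\Delta^2)\lambda^2(\zeta^2+N\sigma^2)}{(1-\lambda^2)^2},\qquad c_2\triangleq\delta\sigma^2.$$

The constants $c_1$ and $c_2$ are those of [7]. Since $(1-\lambda)^{-2}\le4(1-\lambda^2)^{-2}$, we have $c_0\le c_1/2$. Part (b) below is exactly [7, Theorem 1].

**Theorem 1 (Network Average Bound).** *Suppose that **A.1** to **A.5** hold and that all nodes start from the same point.*

*(a) If $0\le\mu\le1/\delta$, then for all $i\ge1$,*

$$e_i\le(1-c\mu)\,e_{i-1}+\frac\mu2\big(c_2\mu+c_0\mu^2\big).\tag{9}$$

*(b) If $0\le\mu<1/(4\delta)$, then for all $i\ge0$,*

$$e_i-B\le\big(1-c\mu(1-2\mu\delta)\big)^i(e_0-B),\qquad B\triangleq\frac{c_2\mu+c_1\mu^2+2c_1\delta\mu^3}{2c(1-2\mu\delta)}.\tag{10}$$

*Proof.* (a) Put $\boldsymbol{g}=\nabla J(\bar{\boldsymbol{w}}_{i-1})$ and $\boldsymbol{f}=\boldsymbol{f}_{i-1}$. Both are $\mathcal F_{i-1}$-measurable. By **A.5** and the convexity of $\|\cdot\|^2$, the noise $\boldsymbol{s}_i$ has conditional mean zero and conditional second moment at most $\sigma^2$. Apply the upper smoothness of $J$ to the step (4), and then use $\delta\mu^2\le\mu$:

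$$\begin{aligned}\mathbb E\{J(\bar{\boldsymbol{w}}_i)\,|\,\mathcal F_{i-1}\}&\le J(\bar{\boldsymbol{w}}_{i-1})-\mu\langle\boldsymbol{g},\boldsymbol{g}+\boldsymbol{f}\rangle+\frac{\delta\mu^2}2\big(\|\boldsymbol{g}+\boldsymbol{f}\|^2+\sigma^2\big)\\&\le J(\bar{\boldsymbol{w}}_{i-1})-\frac\mu2\|\boldsymbol{g}\|^2+\frac\mu2\|\boldsymbol{f}\|^2+\frac{c_2\mu^2}2.\end{aligned}\tag{11}$$

Minimizing both sides of **A.1** over $\boldsymbol{x}$, with $\boldsymbol{y}=\bar{\boldsymbol{w}}_{i-1}$, gives $\|\boldsymbol{g}\|^2\ge2c\,(J(\bar{\boldsymbol{w}}_{i-1})-J_o)$. By (7) and (8), $\mathbb E\|\boldsymbol{f}\|^2\le c_0\mu^2$. Subtracting $J_o$ in (11) and taking expectations therefore proves (9).

(b) Let $\rho=1-c\mu(1-2\mu\delta)$. Then $\rho\ge1-c\mu\ge0$, and

$$(1-\rho)B=\frac\mu2\big(c_2\mu+c_1\mu^2+2c_1\delta\mu^3\big)\ge\frac\mu2\big(c_2\mu+c_0\mu^2\big).$$

Thus (9) implies $e_i-B\le\rho\,(e_{i-1}-B)$, and (10) follows by induction. ∎

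For every $0<\mu\le1/\delta$, iterating (9) gives the rate $1-c\mu$ and the steady-state bound

$$\limsup_{i\to\infty}e_i\le\frac{c_2\mu+c_0\mu^2}{2c}.\tag{12}$$

This implies the steady-state bound [7, (26)]. The constant $c_0$ is affine in $\Delta$ and has no explicit dependence on $N$, whereas $c_1$ is quadratic in $\Delta$ and contains $N\sigma^2$.

## 4. EXAMPLES

The following two examples, both with $M=1$, illustrate the lemmas. They are not needed for the proof.

**Setting 1 (role of convexity in Lemma 2).** Take $N=2$, exact gradients, $\zeta>0$ and

$$J_{1,2}(w)=-\frac\Delta2|w|^2\mp\frac\zeta2\mathfrak{Re}\{w\},\qquad\boldsymbol{A}=\frac12\begin{bmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{bmatrix}.$$

Assumptions **A.2** to **A.5** hold for any $\delta>0$, but **A.1** fails. The difference $D_i=w_{1,i}-w_{2,i}$ satisfies

$$D_i=\lambda(1+\mu\Delta)D_{i-1}+\lambda\mu\zeta,\qquad D_0=0.$$

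It diverges when $\lambda(1+\mu\Delta)>1$, for instance when $\lambda=0.9$, $\Delta=\delta$ and $\mu=1/(8\delta)$. A consensus bound on the whole range $\mu<1/(4\delta)$ therefore cannot follow from **A.2** to **A.5** alone, which are the hypotheses listed in [7, Lemma 1]. The theorem of [7] is unaffected, since it also assumes **A.1**. In our proof, convexity enters the consensus bound through (6).

**Setting 2 (equality in Lemma 1).** Let $\gamma=(n-1)\delta$, $F_1(w)=-\frac\gamma2|w|^2$ and $F_k(w)=\frac\delta2|w|^2$ for $k\ge2$, so that $F=0$. Take $\eta=1/\delta$, $y_1=1$ and $x=y_2=\dots=y_n=0$. Both sides of (5) then equal $1$, so the factor $1+\eta\gamma$ is attained.

## 5. CONCLUSION

We proved the theorem of Zhang, Chen and Richard directly from its assumptions. One inequality for averaged gradient steps gave both the stability of the consensus recursion and the bound on the perturbation of the network average. The resulting recursion (9) holds for all step-sizes up to $1/\delta$ and implies the original bound with its exact constants.
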